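# A Nearly Unbiased Walk Approach to Exact Matrix Completion on Arbitrary Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp guarantees for efficient matrix completion assume randomly placed observations. We consider an arbitrary mask and a rank-$r$ matrix with Gaussian factors, where $r$ exceeds a fixed power of $\log n$. If no row or column has more than $D$ observations, we recover in polynomial time every entry that the mask determines at rank $r\cdot\mathrm{polylog}(D/r)$. The factor does not depend on the size of the matrix, and no spectral gap is assumed. Hence, on evenly spread masks, the largest efficiently completable rank is within a constant of the largest identifiable rank. Moreover, $O(nr)$ samples from any distribution with nearly uniform marginals suffice to predict most entries exactly. The method uses random complex phases to remove the bias of power iteration, followed by a Gauss–Newton method anchored at every scale of the mask.

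## 1 Introduction

Matrix completion is used to predict ratings and to restore images. In both applications the observed positions are far from random: users select what they rate, and images are damaged in structured patterns.

The theory is sharp under uniform sampling. Nuclear norm minimization recovers an incoherent $n\times n$ matrix of rank $r$ from $O(nr\log n)$ entries [1–3], and so does a non-convex iteration [4].

Liu *et al.* [5] attributed the errors of convex relaxation to its bias, and proposed a nearly unbiased shrinkage operator. They recovered products of Gaussian matrices from five times their degrees of freedom, and they also restored images under a text mask. Their theorem shows only that limit points are critical. Taken together, the two experiments raise a question: does exact recovery with constant oversampling survive when the mask is not random?

Existing results do not settle this. The efficient methods in [6, 7] need spectral conditions on the mask and have suboptimal dependence on the rank. The algebraic theory [8, 9] describes what a mask determines, but gives no efficient general recovery algorithm. Under arbitrary sampling distributions, [10] gives approximate predictions. Some assumption on the matrix is needed, since the worst-case problem is hard [11].

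In this paper we answer the question for the Gaussian model of [5]. The main difficulty is that a general mask need not contain a dense part with a constant spectral gap. Information must then travel along long walks, and a constant bias per step destroys it. Using fresh samples at each step would cost a logarithmic factor. We instead cancel the bias with random phases.

Several ingredients have earlier sources. Estimators based on self-avoiding or well-spread paths appear in [12, 13], and the use of non-Hermitian matrices to reduce bias appears in [14]. Our moment comparison follows [15, 16]. The graph decomposition combines sublinear expansion [17] with random-walk cuts [18]. The local analysis is a variant of the tangential cone condition [19].

Section 2 states the results. Section 3 presents two algorithms for well-mixing parts of a mask, and Section 4 proves their convergence. Section 5 treats arbitrary masks, and Section 6 concludes.

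## 2 Preliminaries

Let $M=UV^\top\in\mathbb R^{n\times m}$ with $m\le n$. The rows $u_i$ of $U$ and $v_j$ of $V$ are independent $N(0,I_r)$ vectors, and $r$ is known. Rows and columns are called *vertices*, and $g_x$ denotes the vector of vertex $x$. We observe $M$ on a mask $\Omega$ chosen independently of $M$.

**Definition 1 (Closure).** Give the vertices vectors $p_x\in\mathbb R^R$ with algebraically independent coordinates. A *motion* $(\dot p_x)$ *preserves* $(i,j)$ if $\langle\dot p_i,p_j\rangle+\langle p_i,\dot p_j\rangle=0$. The set $\mathrm{cl}_R(\Omega)$ consists of the positions preserved by every motion that preserves $\Omega$.

By [8], these are exactly the entries of a generic rank-$R$ matrix that $\Omega$ determines up to finitely many values. This is the closure operator of a matroid of rank at most $R(n+m)$. Setting some velocity coordinates to zero shows that $\mathrm{cl}_R(\Omega)$ shrinks as $R$ grows. No method can recover an entry of $M$ outside $\mathrm{cl}_r(\Omega)$.

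**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Suppose that $\Omega$ has at most $D$ entries in each row and column. Put $\bar r=r+\lceil(C\log n)^C\rceil$, and let*
$$R\ge C\,\bar r\,\log^C(4+D/\bar r).$$
*With probability at least $1-n^{-10}$, the algorithm outputs values on a set containing $\mathrm{cl}_R(\Omega)$, each within $\eta$ of the entry of $M$. Its running time, and the number of input bits it reads, are polynomial in $n$ and $\log(1/\eta)$.*

We call this *exact* recovery, since the number of observations does not depend on $\eta$.

**Corollary 1.** *Let $r^*$ be the largest rank at which the closure of an incomplete mask $\Omega$ is the whole matrix. Suppose that $D\le\rho r^*$ and $r^*\ge C_\rho\log^Cn$. Then, with probability at least $1-n^{-10}$, all of $M$ is recovered in polynomial time if $r\le c_\rho r^*$. Recovery is impossible if $r>r^*$.*

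*Proof.* For small $c_\rho$ and large $C_\rho$, Theorem 1 applies with $R=r^*$. □

**Corollary 2.** *Draw positions independently from any unknown distribution whose row and column marginals are at most $\rho/n$. After*
$$t=O\!\left(\frac{n\bar r}{\epsilon}\log^{C}\frac{4\rho}{\epsilon}\right)$$
*draws, the entry at a fresh position is recovered exactly with probability at least $1-\epsilon-2n^{-10}$.*

*Proof.* We may take $D=2\rho t/n+O(\log n)$, except with probability $n^{-10}$. Among $t+1$ positions, at most $2nR$ lie outside the closure of the others. By exchangeability, the last one does so with probability at most $2nR/(t+1)\le\epsilon$. □

For $m=n$, $4\le r\le n/2$ and $\epsilon\le1/8$, the order $nr/\epsilon$ is necessary. Put mass $1-8\epsilon$ uniformly on the diagonal and mass $8\epsilon$ uniformly on all positions. After $nr/(64\epsilon)$ draws, a given row has fewer than $r$ observations with probability at least $3/4$. Its unobserved entries then have continuous conditional laws.

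**Conventions.** The algorithm adds its own Gaussian product of rank $\bar r-r$ to $M$ and subtracts it at the end. So we assume $r=\bar r$. We also assume $R<n$, since otherwise the closure is $\Omega$.

A parameter $2\le\beta\le\mathrm{polylog}\,n$ is fixed in Section 5. In Sections 3 and 4, the symbols $\lesssim$ and $O(\cdot)$ hide factors $\beta^{O(1)}$ with absolute exponents. We put
$$\delta=\beta^{-C_0},\qquad k=\lceil r/\delta^3\rceil,\qquad q=\lceil\log n\rceil,$$
where $C_0$ is chosen after those exponents. "With high probability" (w.h.p.) allows a failure probability $n^{-C'}$, for a sufficiently large absolute $C'$.

## 3 Methodology

We complete the matrix one part at a time. A previously completed submatrix enters later problems through one $r\times r$ unknown on each side.

**Definition 2 (Piece).** A *piece* is a set of $N$ known positions, called *bars*. Their endpoints are called *ports*. The row ports and the column ports are each partitioned into *nodes*, which are either *single* vertices or *block* nodes. Write $a_x$ for the node of port $x$, and $\deg x$ and $d_a$ for the numbers of bars at a port and at a node. We require the following.

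- **(P1)** $\deg x\le\beta k$ for all ports. Single nodes have $d_a\ge k$, and block nodes have $d_a\ge k^2$.
- **(P2)** Each block node $a$ has a *core* $Y_a$ of at least $k/2$ vertices from the opposite side, with $k\le d_a/|Y_a|\le\beta k$. All entries between $Y_a$ and the ports of $a$ are known. Cores are pairwise disjoint.
- **(P3)** Let $P$ be the random walk on nodes along bars. Let $(\Pi f)(a)$ be the degree-weighted mean of $f$ on the side opposite to $a$, and put $Q=P-\Pi$. For $\tau=\lceil C''\log^5(4+N/k^2)\rceil$, with $C''$ absolute, and all $s\ge1$,
$$|Q^s(a,b)|\lesssim d_bk^{-2}s^{-20}e^{-s/\tau},\qquad \sum_b|Q^s(a,b)|\lesssim e^{-s/\tau}.$$

A vector field $\varphi$ on ports is *admissible* if on each block node $a$ it has the form $\varphi_x=G_ag_x$. By (P2), this is a known linear condition. Put $\|\varphi\|^2=\sum_x\deg x\,\|\varphi_x\|^2$. For functions on nodes, put $\|f\|^2=\sum_ad_a\|f_a\|_F^2$, and let $\|f\|_\infty$ be the largest operator norm of $f_a$.

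We also need a stronger norm. For a node $b$, average over a uniform bar $xy$ with $y\in b$. Let $|||\varphi|||^2$ be the largest operator norm among
$$\operatorname{avg}\varphi_x\varphi_x^*\quad(\text{all }b),\qquad \operatorname{avg}\varphi_y\varphi_y^*,\ \ \operatorname{avg}\varphi_x\varphi_x^*\otimes g_yg_y^\top\quad(\text{block nodes }b).$$
The algorithm uses the whitened $g_y$ in the last average, which it knows up to rotation. By Lemma 2 below, this changes the norm by a constant factor only.

### 3.1 The Random Phase Imputation Algorithm

Let $\xi_x=2e^{\mathrm i\theta_x}$, where the $\theta_x$ are independent with density $(1+\cos\theta)/2\pi$. Then
$$\mathbb E\xi_x=1,\qquad \mathbb E\xi_x^{\,j}=0\quad(j\ge2).\tag{1}$$
Put $\Xi_x=\xi_xg_xg_x^\top=I+X_x$. Along a walk $x_0,\dots,x_t$ on known entries, the number $g_{x_0}^\top\Xi_{x_1}\cdots\Xi_{x_{t-1}}g_{x_t}$ is computable. It is unbiased for $\langle g_{x_0},g_{x_t}\rangle$ if the vertices are distinct. By (1), it has mean zero if an interior vertex repeats.

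A *round* from node $a$ picks a uniform bar $xy$ with $x\in a$, and moves to $a_y$. If $a$ is single, its *word* is $\Xi_y$. If $a$ is a block node, the round also picks an independent uniform $z\in Y_a$, and its word is $\Xi_z\Xi_x\Xi_y$. For matrix-valued $f$ define
$$(\mathcal Tf)(a)=\operatorname{avg}\,[\text{word}\cdot f(a_y)],\qquad(\mathcal T'f)(a)=\operatorname{avg}\,[\Xi_yf(a_y)].$$

The *terminals* are the single columns and the core vertices of the column block nodes. Give each column node probability $d_b/N$, shared equally among its terminals. Let $h$ be a function on terminals.

For a row node $a$, let $f_1(a)$ be the average word of one round, ended as follows. If $a_y$ is single, replace $\Xi_y$ by $g_yh_y^\top$. Otherwise append $g_zh_z^\top$, with $z$ uniform in $Y_{a_y}$. Put $f_1=0$ on column nodes, and $f_t=\mathcal T^{t-1}f_1$. The values $g_x^\top f_t(a_x)$ can be computed recursively from known entries.

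> **Algorithm 1** (Random phase imputation)
> 1. Set $T=\lceil C'''\tau\log((4+N/k^2)/\delta)\rceil$, with $C'''$ a large absolute constant.
> 2. Form the map $h\mapsto(\operatorname{Re}g_x^\top f_T(a_x))_x$ on scalar functions. Use the probability weights on terminals and the normalized degrees on the side where $f_T$ is supported. Let $h$ consist of its top $r$ right singular vectors.
> 3. With $f=f_T+f_{T+1}$, output $\hat g_x=\operatorname{Re}(f(a_x)^\top g_x)$ and $w_x=\operatorname{Re}(\xi_xf(a_x)^\top g_x)$.

### 3.2 The Anchored Gauss–Newton Method

Algorithm 1 has relative error $O(\delta)$, which may be much larger than the spectral gap of the piece. We therefore constrain the Gauss–Newton step at every scale.

Let $\kappa_s(a,\cdot)$ be the law of the port entered in round $s$, starting from $a$. Let $\kappa_\infty(a,y)=\deg y/N$ on the opposite side. We use the scales $\mathcal J=\{s\text{ odd}:3\le s\le\tau\}\cup\{\infty\}$. Put $\sigma_s=\min(s,\tau)$ and $\varepsilon_s=\varepsilon s^{-3}$, so that $\varepsilon_\infty=0$. The parameters $C_1$ and $1/\varepsilon$ are powers of $\beta$, chosen in that order and before $\delta$.

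For a matrix $\bar M$ on the ports, let $\Theta(\bar M)=N^{-2}\sum_{i,j}\deg i\,\deg j\;w_i\bar M_{ij}w_j^\top$. Its *anchors* are
$$\alpha_i^s=\sum_j\kappa_s(a_i,j)\bar M_{ij}w_j,\qquad \alpha_j^s=\Theta(\bar M)^{-1}\sum_i\kappa_s(a_j,i)\bar M_{ij}w_i.$$
Let $\mathcal C_s(E)$ be the convex set of sums $\varphi+\psi$ of admissible fields with $|||\varphi|||\le\varepsilon_s$ and $\|\psi\|\le C_1\sigma_sE$.

> **Algorithm 2** (Anchored Gauss–Newton)
>
> Start from $(\bar u,\bar v)=\hat g$ and $E=n^3$, and repeat:
> 1. Compute the anchors of $\bar M_{ij}=\langle\bar u_i,\bar v_j\rangle$.
> 2. Minimize $\sum_{\text{bars}}(\langle u_i',\bar v_j\rangle+\langle\bar u_i,v_j'\rangle-\bar M_{ij}-M_{ij})^2$ over admissible $g'=(u',v')$, subject to $|||g'-\hat g|||\le\varepsilon$ and $g'-\alpha^s\in\mathcal C_s(E)$ for all $s\in\mathcal J$.
> 3. Replace $(\bar u,\bar v)$ by $g'$, and halve $E$.

**Theorem 2.** *On every fixed piece, w.h.p. the matrix $\bar M$ after $t$ iterations is within $2^{-t}\mathrm{poly}(n)$ of $M$ on all pairs of ports.*

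## 4 Convergence Analysis

### 4.1 Moment Bounds

Consider a product of at most two traces containing $L\le r$ letters $g_xg_x^\top$ in total. In Wick's formula, a pairing $\varpi$ of the $2L$ vectors contributes a power $r^{F(\varpi)}$. It joins the letters into $c(\varpi)$ cycles, on each of which the vertex must be constant.

**Lemma 1.** *$\sum_\varpi r^{F(\varpi)+c(\varpi)-L}\le r^2C_2^L$, with $C_2$ absolute.*

*Proof.* Replace every letter by $GG^\top$, where $G$ is an $r\times r$ standard Gaussian matrix. The expectation equals $\sum_\varpi r^{F+c}$, and is at most $r^2\mathbb E\|G\|^{2L}\le r^2(C_2r)^L$. □

**Lemma 2.** *Let $\Phi$ be a positive semidefinite quadratic form in dimension $\mathrm{poly}(n)$. Let $A_x$ be fixed linear maps with $\sum_x\|A_xf\|^2\lesssim\Phi(f)$ and $\|A_xf\|^2\lesssim\Phi(f)/k$. Then w.h.p., for all $F=(f_1,\dots,f_r)$,*
$$\Big|\sum_x\|A_xFg_x\|^2-\sum_x\|A_xF\|_F^2\Big|\lesssim\delta\sum_l\Phi(f_l).$$

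*Proof.* Normalize so that $S_x=A_x^\top A_x$ satisfy $\sum S_x\preceq I$ and $\|S_x\|\le\lambda\lesssim1/k$. Expand
$$\mathbb E\operatorname{tr}\Big(\sum_xS_x\otimes(g_xg_x^\top-I)\Big)^{2q}.$$
Only pairings without one-letter cycles remain, so $c\le q$.

Give each cycle an auxiliary tensor factor that stores its vertex. Its first and last letters create and remove this factor, and have norm at most $\|\sum S_x^2\|^{1/2}\le\sqrt\lambda$. Its other letters act block-diagonally and have norm at most $\lambda$. So the sum over vertices is at most $\mathrm{poly}(n)\lambda^{2q-c}$. By Lemma 1 the moment is at most $\mathrm{poly}(n)(C_2^2\lambda r)^q$. Markov's inequality finishes the proof. □

In particular, an average of $g_xg_x^\top$ with fixed weights $\lesssim1/k$ equals $I+O(\delta)$ w.h.p.

Expanding $\Xi=I+X$ in products of $\mathcal T$ gives *monomials*
$$W=L_1\mathcal X_1\cdots L_d\mathcal X_d\mathbf 1.$$
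Here $\mathbf 1$ is the constant function $I$. Each $\mathcal X_l$ averages over one round the product of the $X$'s in a nonempty set of its slots, possibly times an indicator of the outcome. Each $L_l$ is a scalar kernel with an associated *gap* $s_l\ge1$. We assume that $\sum s_l\le3T$ and
$$\sum_b|L_l(a,b)|\lesssim1,\qquad |L_l(a,b)|\lesssim\delta^{-1}d_bk^{-2}s_l^{-20}\ \ \text{if }s_l>1.\tag{2}$$
The kernels $e^{s/\tau}Q^{s-1}$ satisfy (2). So do the kernels $P^{s-1}$, because $T^{20}\lesssim\delta^{-1}N/k^2$. We also allow the last letter to be $g_z\gamma_z^\top$, where the $\gamma_z$ are new independent $N(0,I_r)$ vectors.

**Lemma 3.** *Fix a distribution on triples $(a,x,y)$ consisting of a node and two distinct vertices. Suppose that each value of $x$ or of $y$ has probability $\lesssim1/k$, and each pair has probability $\lesssim1/k^2$. Let*
$$\Gamma=\operatorname{avg}\;W(a)^*g_xg_x^\top W(a)\otimes g_yg_y^\top,$$
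*where either rank-one factor may be omitted. Then*
$$(\mathbb E\|\Gamma\|^q)^{1/2q}\lesssim\prod_{l=1}^d\big(\beta^{O(1)}\delta s_l^{-10}\big).$$

*Proof.* Expand $\mathbb E\operatorname{tr}\Gamma^q$. There are $q$ *roots* $(a,x,y)$ and $2q$ *arms*, which are the copies of $W$ and $W^*$. Together they have $L\le2q+6qd$ letters. Let $\pi$ be the partition of the letters by equality of vertices.

An arm letter that is alone in its class gives expectation zero. Hence $L-|\pi|\ge qd$. Call a class *private* if it lies in one arm.

We first bound the total absolute weight of the assignments with pattern $\pi$. Expose the roots, and then the arms one at a time. Each letter that is not first in its class is constrained. By (P1) and (P2), imposing $p$ constraints in one round costs $\lesssim k^{-p}$, whatever the starting node.

After a gap $s>1$, (2) gives each bar weight $\lesssim\delta^{-1}s^{-20}k^{-2}$ and each core vertex weight $\lesssim\delta^{-1}s^{-20}k^{-1}$. So the cost is $\lesssim(\delta k)^{-p}s^{-20}$ if some constraint refers to a previously exposed vertex.

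Now repeat the exposure with the arms in reverse order. Every arm letter in a non-private class refers to a previously exposed vertex in at least one of the two orders. The geometric mean of the two bounds is therefore at most
$$\beta^{O(L)}(\delta k)^{-(L-|\pi|)}\prod s^{-10},\tag{3}$$
where the product is over the rounds that contain a non-private letter.

Next write $X=\xi gg^\top-I$. Choose the set $S$ of letters that keep their rank-one part, and a pairing $\varpi$ of $S$. The partition $\pi$ arises from the cycles of $\varpi$ and the letters outside $S$ by some number $j$ of mergers. There are at most $L^{2j}$ such partitions, and $L-|\pi|=|S|-c(\varpi)+j$.

By (1), a private class contributes only if at most one of its letters is in $S$. It cannot contain a letter $g\gamma^\top$, whose $\gamma$ would be unpaired. Hence there are at most $2j$ private letters, and restoring their missing factors in (3) costs at most $(3T)^{20j}$. Since $r/(\delta k)\le\delta^2$ and $|\xi|=2$,
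$$\mathbb E\operatorname{tr}\Gamma^q\le\beta^{O(L)}\delta^{2qd}\prod_ls_l^{-20q}\sum_{S,\varpi}r^{F+c-|S|}\sum_{j\ge0}\Big(\frac{L^2(3T)^{20}}r\Big)^j.$$
Both $L$ and $T$ are at most a fixed power of $\log n$, so the last sum is at most 2. Lemma 1 completes the proof. □

### 4.2 Accuracy of the Imputation

For a matrix function $F$ on nodes, write $[F]=\|F\|_\infty+|||(F(a_x)^\top g_x)_x|||$. Define
$$Z^s(a)=\sum_y\kappa_s(a,y)g_yw_y^\top.$$
Let $C_{\rm r}$ and $C_{\rm c}$ be the degree-weighted means of $g_yw_y^\top$ over rows and over columns. Let $\bar Z^s(a)$ be the one belonging to the side reached in round $s$.

**Theorem 3.** *W.h.p., after a common rotation of all the $g_x$,*
$$|||g|||+|||w|||\lesssim1,\qquad|||\hat g-g|||\lesssim\delta,\qquad C_{\rm r},\,C_{\rm c}=I+O(\delta),$$
*and $[Z^s-\bar Z^s]\lesssim\delta s^{-9}$ for $1\le s\le T$.*

*Proof.* Every average defining $[\,\cdot\,]$ is covered by Lemma 3. We add monomials using the triangle inequality in $L^{2q}$, and then apply Markov's inequality. The case $d=0$ gives $|||g|||\lesssim1$. For small $\delta$, the bounds of Lemma 3 for all monomials of total gap $t$ sum to $O(\delta t^{-10})$.

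Put $\mathcal S=\mathcal T-\Pi$. Since $Q\mathbf 1=0$, the function $Q^s\mathcal S^j\mathbf 1$ is a sum of monomials of total gap $s+j$. Thus
$$[Q^s\mathcal S^j\mathbf 1]\lesssim\delta(s+j)^{-10}\qquad(1\le j\le T+1,\ 0\le s\le T).\tag{4}$$

Consider next $Q^s\mathcal S^{t-1}f_1$ for $t\in\{T,T+1,T+2\}$. Its monomials contain a factor $\lesssim e^{-T/\tau}$. Each of its norms is controlled by the operator norm of a linear map $Y$ acting on $h$. For a standard Gaussian matrix $G$ with $r$ columns, testing against the top left singular vector gives $\mathbb E_G\|YG\|^2\ge r\|Y\|^2$. The same holds with $G\otimes I$, as needed for the tensor average. Terminals have probability at least $k/N$, so Lemma 3 with last letter $g\gamma^\top$ gives
$$[Q^s\mathcal S^{t-1}f_1]\lesssim\sqrt{N/(kr)}\;e^{-T/\tau}\lesssim\delta T^{-10}.\tag{5}$$
This holds simultaneously for all $h$ with $\operatorname{avg}hh^\top\preceq I$. (Bounded scalar weights on the last letter do not affect Lemma 3.)

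Let $c_t$ be the mean of $f_t$ on its supporting side, and let $c=\operatorname{avg}g_zh_z^\top$. Reading the stationary walk backwards gives
$$c_t^\top=\operatorname{avg}\,h_zg_z^\top W_t(b_z),$$
where $b_z$ is the node of terminal $z$. Here $W_t$ is an average word with some boundary letters omitted. So $W_t-I$ is a sum of monomials with kernels $P^{s-1}$. Lemma 3 and Cauchy–Schwarz give $c_t=c+O(\delta)$, uniformly in $h$.

Now use the identity
$$f_t=\mathcal S^{t-1}f_1+\sum_{j=0}^{t-2}\mathcal S^j\,\Pi f_{t-1-j}.$$
With (4) and (5), it yields $[f-c]\lesssim\delta$. Therefore the map in Step 2 is within $O(\delta)$ of $h\mapsto(g_x^\top c)_x$. The latter has rank $r$, and its nonzero singular values are $1+O(\delta)$. For the selected $h$ it follows that $c^\top c=I+O(\delta)$, and we rotate so that $c=I+O(\delta)$. This proves the claims on $\hat g$ and $w$.

Finally, $Z^s=\operatorname{Re}P^{s-1}\mathcal T'f$. Estimates (4) and (5) also hold with $\mathcal T'-\Pi$ in place of the leftmost $\mathcal S$. Thus $[Z^1-I]\lesssim\delta$. For $s\ge2$, the difference $Z^s-\bar Z^s=\operatorname{Re}Q^{s-1}(\mathcal T'-\Pi)f$ is bounded by summing (4) over $j$. □

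### 4.3 The Linearized Problem

For a field $e$ on ports put
$$(Je)_{ij}=\langle e_i,v_j\rangle+\langle u_i,e_j\rangle,\qquad\mathcal Q(e)_{ij}=\langle e_i,e_j\rangle.$$
Let $\nu_0$ be the counting measure on bars. For $s\in\mathcal J$, let $\nu_s(i,j)$ denote either $\deg i\,\kappa_s(a_i,j)$ or $\deg j\,\kappa_s(a_j,i)$. All these measures have marginals $\deg$ and atoms $\lesssim1$. Write $\|\cdot\|_\nu$ for the weighted $\ell_2$ norm.

For admissible fields,
$$\|(\langle\varphi_i,\psi_j\rangle)\|_{\nu_s}\lesssim\min\big(|||\varphi|||\,\|\psi\|,\ \|\varphi\|\,|||\psi|||\big).\tag{6}$$
For $s=0$ this follows from the definition, using the tensor average at block nodes. For $s\ge3$, the law of one endpoint given the other is dominated by the sum of two mixtures of the distributions defining $|||\cdot|||$.

**Lemma 4.** *W.h.p., every admissible $e$, with $E=\|Je\|_{\nu_0}$, satisfies*
$$\|Je\|_{\nu_s}\lesssim\sigma_sE\quad(s\in\mathcal J),\qquad\sqrt N\,\|\Theta(Je)\|_F\lesssim E.$$

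*Proof.* For a function $f$ on nodes, abbreviate $f_x=f(a_x)$. Put $\mathcal D(f)^2=\sum_{\text{bars}}\|f_i-f_j\|_F^2$, and let $\bar f$ be the degree-weighted mean. Then $\|(I-P)f\|\lesssim\mathcal D(f)$.

*Step 1: local bounds.* We have $Qf=\sum_{s\ge1}Q^s(I-P)f$. Cauchy–Schwarz and (P3) give $|Pf(a)-\bar f|\lesssim\mathcal D(f)/k$. Hence
$$|f(a)-\bar f|\lesssim\mathcal D(f)/k\quad\text{if $a$ is a block node or }f(a)=Pf(a).\tag{7}$$
By (P1), every port $x$ also satisfies
$$\sum_{y\sim x}|f_y-\bar f|^2\lesssim\mathcal D(f)^2/k.\tag{8}$$

Suppose that $f$ is $\mathbb R^r$-valued and equals $Pf$ at single columns. By (7) and (8), Lemma 2 applies to the $v_j$ and gives
$$\sum_{\text{bars}}\langle f_i-f_j,v_j\rangle^2\asymp\mathcal D(f)^2,\qquad\sum_{j\sim i}\langle f_j-\bar f,v_j\rangle^2\lesssim\mathcal D(f)^2/k.\tag{9}$$
The second bound also holds with $f_i$ in place of $f_j$ when $a_i$ is a block node. The same statements hold with rows and columns exchanged.

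*Step 2: the column errors.* Consider arrays $y$ consisting of scalars $y_j$ at single columns and vectors $f(a)\in\mathbb R^r$ at all block nodes. On block columns put $y_j=\langle f_j,v_j\rangle$. At a single row $i$, let $f_i$ be the least-squares fit of $(y_j)_{j\sim i}$ on $(v_j)_{j\sim i}$. At single columns put $f=Pf$.

Define $A_iy=(y_j-\langle f_i,v_j\rangle)_{j\sim i}$. Then
$$\Phi(y):=\sum_i\|A_iy\|^2=\sum_j\deg j\,(y_j-\langle f_j,v_j\rangle)^2+\sum_{\text{bars}}\langle f_i-f_j,v_j\rangle^2.$$
By (9), $\mathcal D(f)^2\lesssim\Phi(y)$. Comparing $f_i$ with $\bar f$ in (9) gives $\|A_iy\|^2\lesssim\Phi(y)/k$. The maps $A_i$ depend only on $V$, so Lemma 2 applies to the $u_i$.

Write $e_x=G_ag_x$ on block nodes. Use the $r$ arrays formed by the coordinates of $e_j$, by the rows of $G_b$ at column blocks, and by the rows of $-G_a^\top$ at row blocks. Their combination with coefficients $u_i$ is mapped by $A_i$ to $((Je)_{ij})_{j\sim i}$ at a block row, and to a projection of this vector at a single row. We obtain a matrix function $H$, equal to $PH$ at single columns, with
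$$\mathcal D(H)^2+\sum_{\text{bars}}\big(\|e_j-H_iv_j\|^2+\|e_j-H_jv_j\|^2\big)\lesssim E^2.\tag{10}$$

*Step 3: the row errors.* Let $H'$ be $H$ with its values at single rows replaced by $PH$. For scalar $f$ equal to $Pf$ at single columns, define $f'$ likewise. Then $\mathcal D(f')\le\mathcal D(f)$, and all values of $f'$ obey the bound in (7). With $\sigma_0=1$,
$$\sum\nu_s(i,j)(f_i'-f_j')^2\lesssim\sigma_s^2\mathcal D(f)^2.$$
For finite $s$ this is the triangle inequality along the stationary walk. For $s=\infty$ it follows from (P3).

Apply Lemma 2 to the $v_j$ for this whole sum, and also for each fixed $i$. The maps $f\mapsto(\sqrt{\nu_s(i,j)}\,\langle f_i'-f_j',v_j\rangle)_j$, on vector-valued $f$, then satisfy its hypotheses with $\Phi=\sigma_s^2\mathcal D^2$. Applying it to the $u_i$ gives
$$\|(u_i^\top(H_i'-H_j')v_j)\|_{\nu_s}\lesssim\sigma_sE.\tag{11}$$
Now decompose
$$(Je)_{ij}=\langle e_i+H_i'^\top u_i,v_j\rangle+\langle u_i,e_j-H_j'v_j\rangle-u_i^\top(H_i'-H_j')v_j.$$
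The field $e_i+H_i'^\top u_i$ vanishes at block rows. At single rows, $\sum_{j\sim i}v_jv_j^\top\succeq\frac12\deg i\cdot I$. So (6), (10) and (11) with $s=0$ show that this field has norm $\lesssim E$. The same decomposition for $s\in\mathcal J$ proves the first claim.

*Step 4: the means.* By (10), $\operatorname{avg}e_jw_j^\top$ equals the row mean of $HZ^1$, up to Frobenius error $O(E/\sqrt N)$. Write
$$H-\Pi^2H=\sum_{s\ge0}P^s(I-\Pi^2)(I-P)H,$$
and move $P^s(I-\Pi^2)$ onto $Z^1$. Theorem 3 and (P3) give $\sum_s\|Z^s-\bar Z^s\|_\infty\lesssim1$. Hence
$$\operatorname{avg}e_jw_j^\top=\bar HC_{\rm c}+O(E/\sqrt N).$$
The exchanged form of (9), applied to $H'$, gives $\sum_{\text{bars}}\|e_i+H_j^\top u_i\|^2\lesssim E^2$. The same argument then yields
$$\operatorname{avg}e_iw_i^\top=-\bar H^\top C_{\rm r}+O(E/\sqrt N).$$
The main terms cancel in $\Theta(Je)=(\operatorname{avg}e_iw_i^\top)^\top C_{\rm c}+C_{\rm r}^\top\operatorname{avg}e_jw_j^\top$. □

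*Proof of Theorem 2.* Use the factorization $g^*=(C_{\rm c}^\top u_i,\ C_{\rm c}^{-1}v_j)$ of $M$. This constant change of coordinates preserves Lemma 4, and from now on $J$ is taken at $g^*$. We have $\Theta(M)=C_{\rm r}^\top C_{\rm c}$. By Theorem 3, the anchors of $M$ are within $O(\delta s^{-9})$ of $g^*$ in $|||\cdot|||$. For $s=\infty$ they equal $g^*$.

Let $\mathcal C(E)$ be the set of $e\in\bigcap_s\mathcal C_s(E)$ with $|||e|||\le\varepsilon$. For such $e$, let $e^s$ be its part with $|||e^s|||\le\varepsilon_s$. Telescope $\mathcal Q$ along $e,e^3,e^5,\dots,e^\infty=0$. By (6), for each of our measures $\nu$,
$$\|\mathcal Q(e)\|_\nu\lesssim\sum_{s\ge1}\varepsilon s^{-3}\cdot C_1sE\lesssim\varepsilon C_1E.\tag{12}$$

We show by induction that the error $e=(\bar u,\bar v)-g^*$ satisfies $e\in4\mathcal C(E)$ and $\|Je\|_{\nu_0}\le E$. This holds initially.

Since $\bar M-M=Je+\mathcal Q(e)$, Lemma 4 and (12) give, once $\varepsilon C_1$ is small,
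$$\|\bar M-M\|_{\nu_s}\lesssim\sigma_sE,\qquad\sqrt N\,\|\Theta(\bar M)-\Theta(M)\|_F\lesssim E.$$
Also $\Theta(\bar M)=I+O(\varepsilon)$ in operator norm. As $|||w|||\lesssim1$, the anchors of $\bar M$ and of $M$ differ by $O(\sigma_sE)$ in $\|\cdot\|$. Take $C_1$ to be twice this last hidden factor. All anchors are admissible, so $g^*$ is feasible in Step 2 of Algorithm 2, with slack.

The new error $e'$ therefore lies in $2\mathcal C(E)\subset4\mathcal C(E/2)$. The residual being minimized equals $Je'+\mathcal Q(e')-\mathcal Q(e'-e)$, and at $g^*$ it equals $-\mathcal Q(e)$. By (12), $\|Je'\|_{\nu_0}\lesssim\varepsilon C_1E$, which is at most $E/4$ for small $\varepsilon$. This closes the induction. The scale $s=\infty$ gives $\|e\|\le4C_1\tau E$. □

## 5 Arbitrary Masks

### 5.1 Two Combinatorial Lemmas

Give single nodes *size* 1 and block nodes size $k$.

**Lemma 5.** *Suppose that the number of bars exceeds $4k$ times the total size of the nodes. Then we can find in polynomial time a nonempty subgraph satisfying (P3) and the lower bounds in (P1).*

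*Proof.* Put $\phi(v)=c/\log^2(4+v/k^2)$, with $c$ small. Work in each connected component, and repeatedly delete nodes whose degree is less than $k$ times their size. When there is no such node, $P(a,b)\le d_b/k^2$.

Let $f_s=P^s(\cdot,b)/d_b$. Inspect the level sets of $f_s+f_{s+1}$ for all $b$ and $s\le\tau$, and those of a second eigenvector of $P$. If one has volume $v$ at most half the total, and conductance at most $\phi(v)$, remove its boundary and continue.

Such a set has $v\ge k^2/2$. Charge its boundary to its bar ends. Successive sets charged to the same end at least halve in volume, and $\sum_j\phi(2^{j-1}k^2)\le1/8$. So the cuts remove at most a quarter of the bars. The node deletions remove at most another quarter. Hence some component survives.

In this component put $y_s=\|f_s\|^2$, so that $y_1\le k^{-2}$ and $\mathcal D(f_s+f_{s+1})^2=y_s-y_{s+1}$. The function $(f_s+f_{s+1}-y_s/4)_+$ has squared norm at least $y_s/2$, and its support has volume at most $8/y_s$. While $y_s\ge8/N$, Cheeger's inequality gives
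$$y_{s+1}\le\big(1-\phi(8/y_s)^2/4\big)y_s.$$
Thus $y_s\lesssim k^{-2}\exp(-c's^{1/5})+1/N$ for $s\le\tau$. Since $\tau^{20}\lesssim N/k^2$, Cauchy–Schwarz proves (P3) in this range. For $s>\tau$, use $|Q^s(a,b)|\le d_bk^{-2}\|Q\|^{s-2}$ and $\|Q\|\le1-\phi(N)^2/2$. □

**Lemma 6.** *Let a bipartite graph have maximum degree $\Delta<R'/4$ and fewer than $R'^2$ edges. For generic $p_x\in\mathbb R^{R'}$, the tensors $p_i\otimes p_j$ of its edges are linearly independent.*

*Proof.* A dependence is a nonzero matrix $\omega$ supported on the edges with $P_1^\top\omega P_2=0$, where $P_1$ and $P_2$ list the vectors. Fix $\omega$ of rank $l$, and stratify by $t=\operatorname{rank}(P_1^\top\omega)$. The solutions $(P_1,P_2)$ have codimension
$$\min_t\{(R'-t)(l-t)+tR'\}\ge\min(R'l/2,\ R'^2).$$
A matrix of rank $l$ is determined by $l$ of its rows and $l$ of its columns. So the possible $\omega$ have dimension at most $2\Delta l$, and less than $R'^2$. This is smaller than the codimension, so generic vectors admit no dependence. □

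### 5.2 The Merging Algorithm

Put $\ell=\log(4+D/r)$ and $\beta=C_3\ell^2$, with $C_3$ a large constant. By monotonicity of the closure, we may take $R=\lfloor\beta k/10\rfloor$.

We treat each target position $\omega^*$ separately. The state is a set $\mathcal E$ of bars, initially $\Omega$, and a family of completed *blocks* $I_B\times J_B$, initially empty. Each block has at least $k$ rows and $k$ columns, some of which are marked *active*. A merger takes the union of the members and of the active sets. The elements of $\mathcal E\cup\{\omega^*\}$ are called *edges*. A vertex is *heavy* if it meets more than $R/10$ edges. It is *exposed* if it is heavy or active in two blocks.

> **Algorithm 3** (Merging)
>
> Output $\omega^*$ once it is known, and abstain if it is deleted. Until then, apply the first applicable rule.
> 1. If a nonempty family of blocks has $\sum(|J_B|-r)>|\bigcup J_B|-r$, or likewise for rows, merge a subfamily by linear algebra.
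> 2. Delete any bar whose ends are active in one block. If a vertex has more than $R/10$ bars to active vertices of a block, add it to that block by regression and activate it.
> 3. If a vertex is active in no block and meets between 1 and $R$ edges, delete them. If it is active in exactly one block and meets no edge, deactivate it.
> 4. Replace a block with fewer than $k$ active vertices by all the bars between those vertices.
> 5. If a block has fewer than $k$ exposed active vertices, and its other active vertices meet between 1 and $R^2/5$ edges, delete those edges.
> 6. Find a piece and solve it by Algorithms 1 and 2. Merge its single nodes and its blocks into one block, activate the single nodes, and delete the bars of the piece.

*Proof of Theorem 1.*

*Rule 1 can be carried out.* Any $r+1$ columns of a block satisfy a known linear relation. A family of such generic relations is independent exactly when every $t$ of them involve at least $t+r$ columns [20]. This condition can be tested by bipartite matching.

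Choose a basis of relations in each block. A violation in Rule 1 gives a minimal dependent family. It involves at least two blocks, and has rank $|J|-r$ on its set $J$ of columns. So it determines the vectors on $J$ up to a common linear map. This extends to every block involved, since each has $r+1$ columns in $J$.

When Rule 1 does not apply, Hall's theorem gives disjoint subsets of the $J_B$ of sizes $|J_B|-r$, and likewise for the $I_B$. These supply the cores.

*Blocks are balanced.* When a vertex first joins a block, at least $k$ of its bars are deleted. Record these bars with the block. Rule 4 releases at least $k$ recorded bars at each member and creates fewer than $k$ bars there. So current and recorded bars together have degree at most $D$. Consequently $|I_B|/|J_B|\in[k/D,D/k]$.

*Rule 6 can be carried out.* Make the heavy vertices, and those active in no block, single nodes. Assign every other vertex with a bar to the row or column node of a block in which it is active. Each single node meets more than $R/10$ edges.

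Suppose there are $b$ blocks. By Rule 1, there are at most $4rb$ incidences between blocks and shared vertices. So at least half of the blocks have fewer than $k/2$ shared vertices. By Rules 3–5, each of these has at least $kR/20$ edge ends at unshared vertices. Thus $N_0=|\mathcal E|$ is at least $cR$ times the total size of the nodes, with $c$ absolute.

If two block nodes are joined by $k^2$ bars, those bars form a piece, with cores trimmed as below. Otherwise we equalize the degrees. Let $n_a=1$ for a single node, and let $n_a$ be the size of the available core for a block node. Round $\max(R,d_a/n_a)$ up to a number $R2^j$, called the *class* of $a$. By balance, there are at most a constant times $\ell$ classes. Class $X$ has total size at most a constant times $N_0/X$.

Choose a row class and a column class joined by at least $cN_0/\ell^2$ bars, and call their values $X_1\le X_2$. Keep each node of the first class with probability $X_1/X_2$. Then keep each remaining bar with probability $R/X_1$.

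A node $b$ has at most $Rn_b$ bars to any other node, by Rule 2 and the preceding case. So, given that a bar is kept, each of its two nodes $b$ has expected degree at most $2Rn_b$. Delete the nodes of degree above $10Rn_b$. By Markov's inequality, this retains at least half of the bars in expectation.

The expected number of bars is now at least $cRN_0/(X_2\ell^2)$. The expected total size is at most a constant times $N_0/X_2$. For large $C_3$, the hypothesis of Lemma 5 therefore holds with probability at least $1/\mathrm{poly}(n)$, and we repeat the sampling until it does. Apply Lemma 5, and trim each core to $\min(n_a,\lfloor d_a/k\rfloor)$ vertices. The result satisfies (P1)–(P3). Its solution extends linearly to all members of the blocks involved.

*The algorithm terminates.* The quantity $|\mathcal E|+\frac12k^2\cdot\#\text{blocks}$ decreases in every step other than a deactivation. So there are polynomially many steps.

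*It does not abstain on $\mathrm{cl}_R(\Omega)$.* Call a rank-$R$ motion *allowed* if it preserves $\mathcal E$ and, on the active vertices of each block, has the form $\dot p_i=A_Bp_i$, $\dot p_j=-A_B^\top p_j$. We claim that every allowed motion preserves $\omega^*$. This holds initially.

Rules 1, 2 and 6 only add constraints. Deactivation concerns a vertex that is in no other constraint. In Rule 4 the active vectors are linearly independent, so preserving all the new bars is equivalent to the existence of $A_B$.

For each deletion in Rules 3 and 5, we can give the deleted edges arbitrary first-order changes without affecting any other edge or constraint. In Rule 3 we change the velocity of one vertex. In Rule 5 we change $A_B$ by a matrix that fixes the velocities of its exposed vertices. The required independence is Lemma 6, applied in quotient spaces of dimension $R'=R-k$. Hence these deletions preserve the claim, and they cannot include $\omega^*$.

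*Probability and precision.* The sequence of pieces depends on $\Omega$, $\omega^*$ and the sampling in Rule 6. It does not depend on $M$ or on the phases. A union bound over polynomially many pieces therefore applies.

Each program in Algorithm 2 is a semidefinite program of polynomial size. The slack in the proof of Theorem 2 permits errors of size $E/\mathrm{poly}(n)$ in its data and its solution. The linear-algebra steps invert polynomially many minors. These are nonzero integer polynomials of polynomial degree in the Gaussian entries, so w.h.p. they exceed $2^{-\mathrm{poly}(n)}$ in absolute value [21]. Each step thus amplifies errors by at most $2^{\mathrm{poly}(n)}$, and $\mathrm{poly}(n,\log(1/\eta))$ bits suffice throughout. □

## 6 Conclusion

We have shown that, for matrices with Gaussian factors and rank at least polylogarithmic in $n$, an evenly spread mask permits efficient exact completion up to a constant fraction of the rank that it identifies. On general masks the loss is polylogarithmic in $D/r$.

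The result concerns noiseless data, and its constants are large. It does not analyze the $\gamma$-norm iterations of [5] themselves. It remains open whether the dependence on $D/r$ and the additive term in $\bar r$ can be removed.
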